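# Robust MISO downlink beamforming with ellipsoidal channel errors: which ranks can the semidefinite relaxation produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semidefinite relaxation (SDR) of power minimization under worst-case signal-to-interference-plus-noise ratio (SINR) constraints in a multi-input single-output (MISO) downlink. Each channel lies in a nondegenerate ellipsoid, whose shape may depend on the user. We prove that a feasible SDR has exactly one optimal solution, so it assigns a well-defined rank to every user. For any number of antennas, any number of users and any SINR targets, we then determine all tuples of ranks that occur. A tuple occurs if and only if orthogonal projections of these ranks, weighted according to the targets, can sum to less than the identity, and an explicit family of target-independent linear inequalities holds. Each such tuple occurs on an open set of instances. In particular, with $M\ge2$ antennas and targets of at least $\gamma\ge1$, the largest possible rank is exactly $\lceil\gamma(M-1)/(2\gamma-1)\rceil$. We also show that four users with suitable targets above 0 dB can require arbitrarily high ranks, at any transmit power, as the number of antennas grows.

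## Introduction

Consider a base station that has $M$ antennas and must guarantee a prescribed SINR to each of $K$ single-antenna users. If the channels are known, the beamformers of least total power can be found by convex optimization [1]. If each channel is only known to lie in an ellipsoid, the standard approach is the SDR of [2], which replaces the beamformer of user $k$ by a transmit covariance $G_k$ of unrestricted rank. That rank is the number of beams on which the user's signal is sent. Rank one is ordinary beamforming, and higher ranks call for schemes such as beamformed Alamouti coding [3].

Earlier analyses concentrate on sufficient conditions for rank one. Song, Shi, Sanjabi, Sun and Luo [4] proved that small errors suffice. Chang, Ma and Chi [5] obtained a condition from a dual max-min problem, and Ma, Pan, So and Chang [6] gave a closed-form condition on the error radii and the channel conditioning. Much less is known when the errors are large. As explained in [6], the general rank reduction theorem of Huang and Palomar [7] is too weak to be informative here.

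The sharpest statements we know of that allow errors of any size are in [4]. For spherical errors and targets of at least 1, they say that each rank is at most $M-1$, so that the SDR is tight for $M=2$. They also say that for $M=3$ at most one user has rank two. The same article gives ellipsoidal examples of rank two and three, all with some targets below 1. The three-antenna result is of a different kind from the others, because it says that the ranks of different users compete. This suggests a question that does not seem to have been asked: *given the number of antennas and the targets, which tuples $(\operatorname{rank}G_1,\dots,\operatorname{rank}G_K)$ can be optimal?* A question of this type for the single matrix of the Max-Cut relaxation was recently studied in [8].

In this article we answer the question completely for ellipsoidal errors. We first show that the optimal solution is always unique. The key result is that exactly two conditions restrict its ranks. The first is a packing condition, which refines the user capacity bound $\sum_k\gamma_k/(1+\gamma_k)<M$ of Viswanath, Anantharam and Tse [9]. It belongs to Horn's eigenvalue problem [10,11], and its boundary case is the existence problem for tight fusion frames [12,13]. The second condition expresses that a user's extra beams must be induced by interference from other users. We show that it is a controllability condition, and this lets us build an instance for every admissible tuple. The two conditions are also necessary for spherical errors, but we claim sufficiency only when the ellipsoids may be chosen freely.

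The article is organized as follows. Section "System model and problem formulation" states the problem, and Section "SDP relaxation and its dual" collects the optimality conditions. Section "Main results" contains the uniqueness theorem, the classification, the sharp rank bound, and a theorem on ranks that are needed for feasibility. Three special cases are then solved in closed form, followed by examples and conclusions. Two lemmas are proved in the appendices.

*Notations:* $(\cdot)^H$ is the conjugate transpose, $\operatorname{Tr}$ is the trace, and $\|\cdot\|_F$ is the Frobenius norm. We write $A\succeq B$ (respectively $A\succ B$) if $A-B$ is positive semidefinite (respectively definite). Projections are always orthogonal, and dimensions are complex.

## System model and problem formulation

User $k$ has SINR target $\gamma_k>0$ and noise power $\sigma_k^2>0$. Its channel lies in
$$\mathcal U_k=\{\tilde h_k+\delta:\ \delta^HB_k\delta\le\epsilon_k^2\}\subset\mathbb C^M,\qquad B_k\succ0,\quad\epsilon_k>0 .$$
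The robust beamforming problem is
$$\min_{g_1,\dots,g_K}\ \sum_k\|g_k\|^2\quad\text{s.t.}\quad\frac{|h^Hg_k|^2}{\sum_{i\ne k}|h^Hg_i|^2+\sigma_k^2}\ge\gamma_k\quad\text{for all }h\in\mathcal U_k\text{ and all }k.\tag{$P_R$}$$
We regard $M$, $K$ and the targets as fixed, and call the remaining data $\{\tilde h_k,B_k,\epsilon_k,\sigma_k\}$ an *instance*. The targets will enter through
$$\beta_k\triangleq\frac{\gamma_k}{1+\gamma_k}\in(0,1).$$

## SDP relaxation and its dual

### The primal and dual problems

Replace $g_kg_k^H$ by $G_k\succeq0$, and put
$$W=\sum_iG_i,\qquad X_k=\frac{G_k}{\gamma_k}-\sum_{i\ne k}G_i=\frac{G_k}{\beta_k}-W,\qquad H_k=[\,I\ \ \tilde h_k\,].$$
The $k$th constraint becomes $h^HX_kh\ge\sigma_k^2$ on $\mathcal U_k$. By the S-procedure [2,4], the relaxation is the semidefinite program (SDP)
$$\min_{G_k\succeq0,\ \lambda_k\ge0}\operatorname{Tr}W\quad\text{s.t.}\quad\Lambda_k\triangleq H_k^HX_kH_k+\begin{bmatrix}\lambda_kB_k&0\\0&-\sigma_k^2-\lambda_k\epsilon_k^2\end{bmatrix}\succeq0\quad\text{for all }k.\tag{$P$}$$
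Its dual variables are the matrices
$$U_k=\begin{bmatrix}Y_k&y_k\\y_k^H&\alpha_k\end{bmatrix}\succeq0 .$$
With $R_k=H_kU_kH_k^H$ and $S=I+\sum_iR_i$, the dual problem is
$$\max\ \sum_k\alpha_k\sigma_k^2\quad\text{s.t.}\quad\operatorname{Tr}(B_kY_k)\le\alpha_k\epsilon_k^2,\quad Z_k\triangleq S-\frac{R_k}{\beta_k}\succeq0\quad\text{for all }k.\tag{$D$}$$
Expanding the definitions gives the duality gap
$$\operatorname{Tr}W-\sum_k\alpha_k\sigma_k^2=\sum_k\Big[\operatorname{Tr}(Z_kG_k)+\operatorname{Tr}(\Lambda_kU_k)+\lambda_k\big(\alpha_k\epsilon_k^2-\operatorname{Tr}(B_kY_k)\big)\Big].\tag{1}$$

### Properties of the optimal solutions

Assume that $(P)$ is feasible. The following property is standard [4,6].

**Property 1.** Problem $(P)$ is strictly feasible, and both $(P)$ and $(D)$ have optimal solutions. Every pair of optimal solutions satisfies $G_k\ne0$ and
$$SG_k=\beta_k^{-1}R_kG_k,\qquad\Lambda_kU_k=0.\tag{2}$$

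*Proof.* Replacing a feasible $\{G_k,\lambda_k\}$ by $\{2G_k,2\lambda_k+\eta\}$, with small $\eta>0$, makes every $\Lambda_k$ positive definite. Adding a small multiple of $I$ to each $G_k$ then gives a strictly feasible point. Hence the gap is zero and $(D)$ attains its optimum.

The last diagonal entry of $\Lambda_k$ gives
$$\sigma_k^2+\lambda_k\epsilon_k^2\le\tilde h_k^HX_k\tilde h_k.\tag{3}$$
Thus $G_k\neq0$, and the sublevel sets of $(P)$ are compact. Finally, (2) follows from (1). $\square$

**Property 2.** For any pair of optimal solutions, $\alpha_k>0$, $\lambda_k>0$, and
$$\lambda_k\big(-\tilde h_k^HB_ky_k-\alpha_k\epsilon_k^2\big)=\alpha_k\sigma_k^2,\qquad X_kR_k=-\lambda_kB_k[\,Y_k\ \ y_k\,]H_k^H.\tag{4}$$

*Proof.* If $\alpha_k=0$, then $Y_k=0$ and so $R_k=0$. By (2) this forces $G_k=0$, which is impossible.

The first $M$ rows of $\Lambda_kU_k=0$ read $X_kH_kU_k=-\lambda_kB_k[\,Y_k\ \ y_k\,]$. This gives the second identity, and also $X_k(y_k+\alpha_k\tilde h_k)=-\lambda_kB_ky_k$. The last diagonal entry of $\Lambda_kU_k=0$ reads
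$$\tilde h_k^HX_k(y_k+\alpha_k\tilde h_k)=\alpha_k(\sigma_k^2+\lambda_k\epsilon_k^2).$$
Substitution gives the first identity. Its right side is positive, so $\lambda_k>0$. $\square$

**Property 3.** For any pair of optimal solutions, $S\,\operatorname{range}(G_k)$ contains a subspace $N_k$ of dimension at least $\operatorname{rank}G_k-1$ on which the form $h\mapsto h^HX_kh$ is negative definite.

*Proof.* The vectors $g\in\operatorname{range}(G_k)$ for which the last entry of $U_kH_k^Hg$ vanishes form a subspace of codimension at most one. For such $g$, let $n$ consist of the first $M$ entries of $U_kH_k^Hg$. Then $n=R_kg=\beta_kSg$ by (2). The first $M$ rows of $\Lambda_kU_kH_k^Hg=0$ give $X_kn=-\lambda_kB_kn$. Since $S\succ0$ and $\lambda_kB_k\succ0$, these vectors $n$ form the required subspace. $\square$

## Main results

We first show that the ranks do not depend on which optimal solution a solver returns.

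**Theorem 1.** If $(P)$ is feasible, it has exactly one optimal solution.

*Proof.* Fix one optimal solution of $(D)$. By (4), it determines $\lambda_k$ and then $X_kR_k$. It therefore determines $R_kX_k=(X_kR_k)^H$, and these values are the same for all optimal solutions of $(P)$. By (2),
$$SG_k=R_k(X_k+W).$$
Summing over $k$ and using $S=I+\sum_kR_k$ gives $W=\sum_kR_kX_k$. So $W$ is determined, and so is $G_k=S^{-1}(R_kX_k+R_kW)$. $\square$

We call $(\operatorname{rank}G_1,\dots,\operatorname{rank}G_K)$, at the optimal solution, the *rank profile* of the instance. By Theorem 1, no rank reduction procedure can lower it without raising the power. In particular, the SDR is tight exactly when the profile is $(1,\dots,1)$. (The uniqueness assumed in [5] concerns a different, inner problem, and Theorem 1 does not assert it.)

For integers $1\le r_k\le M$, consider the following two conditions on $r=(r_1,\dots,r_K)$.

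**(A)** There are projections $P_k$ on $\mathbb C^M$ with $\operatorname{rank}P_k=r_k$ and $\sum_k\beta_kP_k\prec I$.

**(B)** Every nonempty set $J\subseteq\{1,\dots,K\}$ satisfies
$$\sum_{k\in J}(M+1-r_k)+\sum_{k\notin J}r_k\ge M.$$

Taking traces in (A), and taking $J=\{k\}$ in (B), gives
$$\sum_k\beta_kr_k<M,\qquad r_k\le1+\sum_{i\ne k}r_i.\tag{5}$$
Condition (B) is automatic when $K\ge M$. Its meaning in general is given by the next lemma, which is proved in Appendix 1.

**Lemma 1.** Suppose that (A) and (B) hold. Then the projections in (A), together with unit vectors $u_k\in\operatorname{range}(P_k)$, can be chosen so that
$$\mathcal K\triangleq\operatorname{span}\{P_{i_1}\cdots P_{i_j}u_k:\ j\ge0,\ \ 1\le i_1,\dots,i_j,k\le K\}$$
contains the range of every $P_k$.

We can now state the main result.

**Theorem 2.** Fix $M,K\ge1$, targets $\gamma_k>0$, and integers $1\le r_k\le M$. The following are equivalent:

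(i) some feasible instance has rank profile $r$;

(ii) all instances in some nonempty open set are feasible and have rank profile $r$;

(iii) conditions (A) and (B) hold.

*Proof.* Clearly (ii) implies (i). Step 1 shows that (i) implies (iii), and Steps 2–5 show that (iii) implies (ii).

*Step 1: necessity.* Take a pair of optimal solutions. Let $P_k$ project onto $V_k=S^{1/2}\operatorname{range}(G_k)$. By (2), the positive semidefinite matrix $S^{-1/2}R_kS^{-1/2}$ acts on $V_k$ as multiplication by $\beta_k$. It therefore dominates $\beta_kP_k$, and
$$\sum_k\beta_kP_k\preceq S^{-1/2}\Big(\sum_kR_k\Big)S^{-1/2}=I-S^{-1}\prec I .$$
This is (A).

Suppose that (B) fails for $J$. The subspace $N_k$ of Property 3 has codimension at most $M+1-r_k$, and $\ker G_k$ has codimension $r_k$. Hence there is a nonzero vector
$$h\in\bigcap_{k\in J}N_k\ \cap\ \bigcap_{k\notin J}\ker G_k .$$
The vector $S^{-1/2}h$ lies in $V_k$ for every $k\in J$, so the last matrix inequality gives $\sum_{k\in J}\beta_k<1$. Also $\sum_{k\in J}h^HG_kh=h^HWh$. Therefore
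$$0>\sum_{k\in J}\beta_kh^HX_kh=\Big(1-\sum_{k\in J}\beta_k\Big)h^HWh\ge0,$$
a contradiction.

*Step 2: the covariances.* Assume (A) and (B), and take $P_k,u_k$ from Lemma 1. Let $V_k=\operatorname{range}(P_k)$, and put
$$C=I-\sum_k\beta_kP_k\succ0,\qquad\Pi_k=P_k-u_ku_k^H,\qquad D_k=u_ku_k^H-\tau\Pi_k,$$
where $\tau$ is a small parameter.

The linear map $\Phi(A)=\sum_k\beta_kP_kAP_k$ preserves the semidefinite order, and $\Phi(I)=I-C\prec I$. It is therefore a strict contraction on Hermitian matrices in the spectral norm. Define
$$W=\sum_{j\ge0}\Phi^j\Big(\sum_k\beta_kD_k\Big),\qquad G_k=\beta_k(D_k+P_kWP_k).\tag{6}$$
Then $\sum_kG_k=\sum_k\beta_kD_k+\Phi(W)=W$, and
$$P_kX_kP_k=D_k.\tag{7}$$

At $\tau=0$, the matrix $W$ is a controllability Gramian. It is a sum, with positive weights, of the matrices $vv^H$, where $v$ runs through the vectors that define $\mathcal K$. Its range is thus $\mathcal K$, which contains $V_k$. So at $\tau=0$ each $G_k$ is positive definite on $V_k$, and it vanishes on $V_k^\perp$.

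By continuity we can fix $\tau>0$ so small that this remains true and $\tau(M-1)<1$. Then $G_k\succeq0$ and $\operatorname{range}(G_k)=V_k$.

*Step 3: the ellipsoids.* For $L>0$ put
$$B_k=L(I-\Pi_k)-X_k .$$
By (7), $\Pi_kB_k\Pi_k=\tau\Pi_k$. A Schur complement argument then shows that $B_k\succ0$ for large $L$. Fix such an $L$, and define
$$\delta_k=-B_k^{-1}X_ku_k,\qquad\tilde h_k=u_k-\delta_k,$$
$$\epsilon_k^2=\delta_k^HB_k\delta_k+\tau(r_k-1),\qquad\sigma_k^2=1-\tau(r_k-1).$$
Since $u_k^HX_ku_k=1$, we have $\delta_k\ne0$. So $\epsilon_k^2$ and $\sigma_k^2$ are positive.

Take $\lambda_k=1$. From $X_ku_k=-B_k\delta_k$ we obtain
$$X_k\tilde h_k=-(X_k+B_k)\delta_k,\qquad\tilde h_k^HX_k\tilde h_k-\sigma_k^2-\epsilon_k^2=\delta_k^H(X_k+B_k)\delta_k .$$
Consequently
$$\Lambda_k=L\,[\,I\ \ {-\delta_k}\,]^H(I-\Pi_k)[\,I\ \ {-\delta_k}\,]\succeq0,\qquad\dim\ker\Lambda_k=r_k.\tag{8}$$
Thus $\{G_k,\lambda_k\}$ is feasible.

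*Step 4: optimality.* Consider first the objective $\operatorname{Tr}(CW)$. Its dual problem and the identity (1) have the same form as before, with $S=C+\sum_kR_k$. Take
$$U_k=\beta_k\begin{bmatrix}\delta_k\delta_k^H+\Pi_k&\delta_k\\\delta_k^H&1\end{bmatrix}\succeq0 .$$
Then $\operatorname{Tr}(B_kY_k)=\alpha_k\epsilon_k^2$, and $\Lambda_kU_k=0$ by (8). Moreover $R_k=\beta_kP_k$, so $S=I$ and $Z_k=I-P_k\succeq0$. Hence $Z_kG_k=0$. The gap vanishes, and $\{G_k,\lambda_k\}$ minimizes $\operatorname{Tr}(CW)$.

Now make the invertible substitution
$$G_k\mapsto C^{1/2}G_kC^{1/2},\qquad\tilde h_k\mapsto C^{-1/2}\tilde h_k,\qquad B_k\mapsto C^{1/2}B_kC^{1/2}.$$
It turns the objective into total power and changes $\Lambda_k$ by congruence with $\operatorname{diag}(C^{1/2},1)$. We obtain an instance of $(P)$ whose optimal solution has $\operatorname{rank}G_k=\dim\ker\Lambda_k=r_k$.

*Step 5: nearby instances.* Consider any sequence of instances that converges to this one. Every strictly feasible point of the limit instance is eventually feasible along the sequence. Such points exist arbitrarily close to the optimum, by Property 1 and convexity. So the optimal values have upper limit at most the optimal value of the limit instance.

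By (3), the optimal solutions along the sequence are bounded. Each of their limit points is feasible and optimal for the limit instance. By Theorem 1, they therefore converge to the solution of Step 4.

Rank is lower semicontinuous. Hence all sufficiently near instances are feasible, and their optimal solutions satisfy $\operatorname{rank}G_k\ge r_k$ and $\dim\ker\Lambda_k\le r_k$. On the other hand, (2) gives
$$\operatorname{rank}G_k\le\operatorname{rank}R_k\le\operatorname{rank}U_k\le\dim\ker\Lambda_k .$$
So these instances have profile $r$. $\square$

We say that $r$ *occurs* if these equivalent statements hold. To evaluate (A), we turn it into linear inequalities. Call a tuple of nonnegative integers $(d;s_1,\dots,s_K)$ with $1\le d\le M$ *unavoidable* if, for all subspaces $V_k\subseteq\mathbb C^M$ of dimensions $r_k$, some $d$-dimensional subspace $F$ satisfies $\dim(F\cap V_k)\ge s_k$ for all $k$.

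**Lemma 2.** Condition (A) is equivalent to each of the following.

(A1) There are subspaces $V_k$ of dimensions $r_k$ such that $\sum_k\beta_k\dim(F\cap V_k)<\dim F$ for every nonzero subspace $F$.

(A2) $\sum_k\beta_ks_k<d$ for every unavoidable $(d;s_1,\dots,s_K)$.

This lemma is a version of Klyachko's stability criterion [10,11], and we do not claim it as new. A short proof is included in Appendix 2.

**Remark 1.** The unavoidable tuples depend only on $M$ and $r$, and they can be listed by Schubert calculus [11]. Thus the vectors $\beta$ for which a given profile occurs form an open polytope with integer inequalities if (B) holds, and there are none otherwise.

The first consequence is the exact form of the bound $\operatorname{rank}G_k\le M-1$ of [4].

**Corollary 1.** Let $M\ge2$ and $\gamma\ge1$. If $\gamma_k\ge\gamma$ for all $k$, then the optimal solution of every feasible instance satisfies
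$$\operatorname{rank}G_k\le\rho\triangleq\Big\lceil\frac{\gamma(M-1)}{2\gamma-1}\Big\rceil\quad\text{for all }k.$$
The profile $(\rho,1,\dots,1)$ occurs with $K=\rho$ users whose targets all equal $\gamma$.

*Proof.* Let $\beta=\gamma/(1+\gamma)$, $n=r_k-1$ and $q=M-r_k$. Since $n+q=M-1$, the inequality $r_k\le\rho$ is equivalent to
$$n\beta<n-\beta(n-q).\tag{9}$$
We may assume $n\ge1$. By (5), we can select $n$ vectors $v_j$ from orthonormal bases of the ranges of the $P_i$, $i\ne k$. By (A),
$$\beta\sum_jv_jv_j^H\prec I-\beta P_k .$$
Let $Q$ be a projection of rank $n$ whose range contains the $v_j$. Multiplying by $Q$ and taking traces gives (9), because $\operatorname{Tr}(QP_k)\ge n+r_k-M=n-q$.

For the second claim, put $n=\rho-1$ and $q=M-\rho$, so that (9) holds. The profile $(\rho,1,\dots,1)$ with $n$ trailing ones satisfies (B). If $n\le q$, mutually orthogonal ranges give (A).

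If $n>q$, choose any $P_1$ of rank $\rho$. Let $T$ be the restriction of $I-\beta P_1$ to the span of $n$ leading eigenvectors, extended by zero. Then $\operatorname{Tr}T=n-\beta(n-q)$, so $\kappa\triangleq n\beta/\operatorname{Tr}T<1$. Let $f_1,\dots,f_n$ be the discrete Fourier transform of these eigenvectors. The vectors $v_j=(\kappa T/\beta)^{1/2}f_j$ have unit norm, and
$$\beta\sum_jv_jv_j^H=\kappa T\prec I-\beta P_1 .$$
This is (A). $\square$

The bound equals $M-1$ at $\gamma=1$ and decreases to $\lceil M/2\rceil$ for large $\gamma$. For $M=4$ and a common target $\gamma\geq1$, it shows that two beams per user are always optimal exactly when $\gamma\ge2$.

Theorem 2 concerns the ranks needed for least power. Near the boundary of (A), the ranks can be needed at any power. Call a family of projections *irreducible* if its only common invariant subspaces are $\{0\}$ and $\mathbb C^M$.

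**Theorem 3.** Let $P_1,\dots,P_K$ be an irreducible family of projections of ranks $r_k\ge1$. Suppose that $\sum_k\beta_k^*P_k=I$ with $0<\beta_k^*<1$. Then there is $\eta>0$ with the following property. For all targets with $\beta_k^*-\eta<\beta_k<\beta_k^*$, some feasible instance has rank profile $r$, and *every feasible point* of that instance satisfies $\operatorname{rank}G_k\ge r_k$ for all $k$.

*Proof.* Choose unit vectors $u_k\in\operatorname{range}(P_k)$, and put $\Pi_k=P_k-u_ku_k^H$. Define
$$\mathcal D_k=\{u_k+n:\ n\in\operatorname{range}(\Pi_k),\ \|n\|^2\le r_k\}.$$
The mean of $hh^H$ under the uniform distribution on $\mathcal D_k$ is $P_k$. So if a Hermitian matrix $X$ satisfies $h^HXh\ge0$ on $\mathcal D_k$, then $\operatorname{Tr}(P_kX)\ge0$. If this trace is zero, the form vanishes on $\mathcal D_k$. It then vanishes on all multiples of $\mathcal D_k$, which contain an open subset of $\operatorname{range}(P_k)$, and so $P_kXP_k=0$.

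We claim that if $\beta$ is close enough to $\beta^*$, the conditions
$$G_k\succeq0,\qquad\operatorname{Tr}W=1,\qquad h^HX_kh\ge0\ \text{ on }\mathcal D_k\qquad\text{for all }k\tag{10}$$
imply $\operatorname{rank}G_k\ge r_k$ for all $k$. Otherwise, by compactness, (10) has a solution at $\beta=\beta^*$ in which some rank is less than $r_k$. For this solution,
$$0\le\sum_k\beta_k^*\operatorname{Tr}(P_kX_k)=\sum_k\operatorname{Tr}(P_kG_k)-\operatorname{Tr}W\le0 .$$
Hence $G_k=P_kG_kP_k$ and $P_kX_kP_k=0$ for all $k$, that is, $G_k=\beta_k^*P_kWP_k$. Summing gives $W=\sum_k\beta_k^*P_kWP_k$, and therefore
$$\sum_k\beta_k^*\|P_kWP_k\|_F^2=\operatorname{Tr}(W^2)=\sum_k\beta_k^*\|WP_k\|_F^2 .$$
It follows that $WP_k=P_kWP_k$, so $W$ commutes with every $P_k$. By irreducibility $W=I/M$. Then every $G_k=\beta_k^*P_k/M$ has rank $r_k$, a contradiction.

Now let $\beta$ be this close to $\beta^*$, with $\beta_k<\beta_k^*$ for all $k$. Take
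$$\tilde h_k=u_k,\qquad B_k=\Pi_k+L(I-\Pi_k),\qquad\epsilon_k^2=r_k,\qquad\sigma_k=1 .$$
The set $\mathcal U_k$ contains $\mathcal D_k$ and shrinks to it as $L\to\infty$. The choice $G_k=\beta_k^*P_k$ gives $h^HX_kh\ge\beta_k^*/\beta_k-1>0$ on $\mathcal D_k$. For large $L$, a multiple of this choice is therefore feasible.

Every feasible point satisfies (10) after normalization, so its ranks are at least $r_k$. Finally, $\sum_k\beta_k^*r_k=M$. For small $\eta$, the first inequality in (5) thus prevents any rank of the optimal solution from exceeding $r_k$. $\square$

## Special case: two users

**Corollary 2.** Let $K=2$ and $1\le r_1,r_2\le M$. The profile $(r_1,r_2)$ occurs if and only if $|r_1-r_2|\le1$ and
$$r_1+r_2\le\begin{cases}M,&\gamma_1\gamma_2\ge1,\\M+2,&\gamma_1\gamma_2<1.\end{cases}$$

*Proof.* Condition (B) says that $|r_1-r_2|\le1$ and $r_1+r_2\le M+2$. If $r_1+r_2\le M$, orthogonal ranges give (A). Otherwise the two ranges must intersect. Then (A) is equivalent to $\beta_1+\beta_2<1$, that is, to $\gamma_1\gamma_2<1$. $\square$

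## Special case: three transmit antennas

Let $M=3$ and put $\theta=1-\sum_{k:r_k=3}\beta_k$. List the $\beta_k$ of the rank-two users as $a_1\ge a_2\ge\cdots$, and those of the rank-one users as $b_1\ge b_2\ge\cdots$. Pad both lists with zeros, and let $a$ and $b$ be their sums.

**Corollary 3.** A profile with entries in $\{1,2,3\}$ occurs if and only if it is not one of $(2)$, $(3)$, $(3,1)$, $(1,3)$, $(3,3)$, and
$$\max\{a_1+a_2,\ b_1\}<\theta,\qquad a+\max\{a_1,\ b_1+b_2\}<2\theta,\qquad2a+b<3\theta .$$

*Proof.* The five listed profiles are exactly those that violate (B). For (A), we use (A1), in which the proper subspaces $V_k$ are planes and lines.

In any arrangement, $F$ may be a line common to two of the planes, one of the lines, one of the planes, a plane containing two of the lines, or $\mathbb C^3$. Since any two planes meet in at least a line, these choices show that the displayed inequalities are necessary.

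Conversely, take the planes and lines in general position. A line $F$ either lies in at most two of the planes and is none of the lines, or it is one of the lines and lies in none of the planes. A plane $F$ either is one of the planes and contains none of the lines, or it meets each plane in a line and contains at most two of the lines. So the displayed inequalities imply (A1). $\square$

**Remark 2.** If all $\gamma_k\ge1$, the corollary leaves only $(1,\dots,1)$ and the permutations of $(2,1,\dots,1)$. This extends the three-antenna theorem of [4] to ellipsoids, and it also says when the exceptional user exists. For a common target $\gamma\ge1$, that user exists for every $\gamma$ if $K=2$, exactly for $\gamma<2$ if $K=3$, exactly for $\gamma<3/2$ if $K=4$, and never if $K\ge5$.

## Special case: SINR targets near 0 dB

**Corollary 4.** Let $M,K\ge2$, and let $1\le\gamma_k<M/(M-1)$ for all $k$. A tuple $r$ of positive integers occurs if and only if
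$$r_j+r_k\le M\ \ (j\ne k),\qquad\sum_kr_k\le2M-1,\qquad r_k\le1+\sum_{i\ne k}r_i\ \ \text{for all }k.$$

*Proof.* Here $1/2\le\beta_k<M/(2M-1)$. In (A), no two ranges can share a nonzero vector, which gives the first inequality. The other two follow from (5).

Conversely, the first and third inequalities imply (B). We show that the first two imply (A).

For subspaces $V_k$ of dimensions $r_k$ and a subspace $F$ of dimension $d$, write
$$s_k=\dim(F\cap V_k),\qquad e=M-d,\qquad t_k=r_k-s_k .$$
For fixed $F$, the subspaces $V_k$ with a given value of $s_k$ form a Schubert stratum of codimension $s_k(e-t_k)$ in their Grassmannian. The subspaces $F$ form a manifold of dimension $de$. Hence, outside a set of measure zero, the tuple $(V_k)$ satisfies
$$\sum_ks_k(e-t_k)\le de\quad\text{for every }F.\tag{11}$$
Choose such a tuple that also has $V_j\cap V_k=\{0\}$ for $j\ne k$.

Suppose that some nonzero $F$ has $\sum_ks_k\ge2d$. Then $e\ge1$ and $\sum_kt_k<2e$, and each $t_k\le e$. Order the users so that $s_1\ge s_2\ge\cdots$. We have $s_1+s_2\le d$ and $s_2>0$. Thus
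$$\sum_ks_kt_k\le(s_1-s_2)e+s_2\sum_kt_k<(s_1+s_2)e\le de .$$
This gives $\sum_ks_k(e-t_k)>2de-de$, contrary to (11).

So $\sum_ks_k\le2d-1$ for every nonzero $F$, and
$$\sum_k\beta_ks_k<\frac{M(2d-1)}{2M-1}\le d .$$
Condition (A1) holds, and Lemma 2 gives (A). $\square$

## Examples

**Example 1** (how a second beam arises). Let $M=3$, $K=2$ and $\gamma_1=\gamma_2=\gamma$. Choose $0<c<\min\{1,1/\gamma\}$, and take
$$P_1=\operatorname{diag}(1,1,0),\qquad u_1=(1,0,0)^T,\qquad u_2=(0,c,\sqrt{1-c^2})^T,\qquad P_2=u_2u_2^H .$$
Since the largest eigenvalue of $P_1+P_2$ is $1+c$, these projections satisfy (A). Equations (6) give
$$G_1=\operatorname{diag}(\gamma,z,0),\qquad G_2=\gamma(1+c^2z)\,u_2u_2^H,\qquad z=\frac{\gamma(\gamma c^2-\tau)}{1-\gamma^2c^4}.$$
For $0<\tau<\gamma c^2$, Steps 3 and 4 produce an instance with profile $(2,1)$. The second beam of user 1 points in the direction in which the beam of user 2 leaks into $\operatorname{range}(P_1)$. Thus no common target, however large, guarantees tightness for two users and three antennas under ellipsoidal errors.

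**Example 2** (four users can need any rank). Let $n\ge1$, $M=2n+1$ and $r=(n+1,n,n,n)$. Then $\sum_kr_k=2M-1$ and $r_j+r_k\le M$. By the proof of Corollary 4, (A) holds for every common value $\beta<\beta^*\triangleq M/(2M-1)$. By compactness, some projections of these ranks satisfy $\beta^*\sum_kP_k\preceq I$. The traces of the two sides agree, so equality holds. (Such sums of four projections are classical [12].)

A common invariant subspace of dimension $d$ has $d=\beta^*\sum_ks_k$, where the $s_k$ are the ranks of the restricted projections. Since $M$ and $2M-1$ are coprime, $d$ is $0$ or $M$. So Theorem 3 applies.

For every common target $\gamma>1$ that is sufficiently close to $M/(M-1)$ from below, there is therefore an instance in which the SDR is feasible and every feasible point gives each user at least $n$ beams and user 1 at least $n+1$. In particular, $(P_R)$ is infeasible for that instance.

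## Conclusions

We have shown that the SDR of robust MISO downlink beamforming has a unique optimal solution whenever it is feasible, and we have determined all rank profiles that this solution can have under ellipsoidal channel errors. The targets restrict the profile only through the packing condition (A), and the only other restriction is the counting condition (B). The classification gives the sharp bound on the rank of a single user when all targets are at least 1. It also gives complete lists for two users, for three antennas, and for targets near 0 dB. Our constructions choose the shape of each ellipsoid freely. We leave open the full list of profiles when the shapes are prescribed, for example when all of them are balls.

## Appendices

### Appendix 1: proof of Lemma 1

Put $m=\min\{M,\sum_kr_k\}$. The space $\mathcal K$ lies in the sum of the ranges of the $P_k$, and this sum has dimension at most $m$. It therefore suffices to obtain $\dim\mathcal K\ge m$ together with (A).

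First, we show that
$$\sum_k\min\{r_k,\ m+1-r_k\}\ge m.\tag{12}$$
Let $J=\{k:r_k>m+1-r_k\}$. If $J$ is empty, (12) says $\sum_kr_k\ge m$, which is true. If $J$ is nonempty and $m=M$, then (12) is (B). If $m=\sum_kr_k$, the second inequality in (5) shows that $J$ is empty.

Second, we construct one configuration with $\dim\mathcal K=m$, ignoring (A). By (12), there are integers $c_k$ with
$$0\le c_k\le\min\{r_k,\ m+1-r_k\},\qquad\sum_kc_k=m .$$
Each $c_k$ is at most $\lceil m/2\rceil$. Hence there is a word $w_1\cdots w_m$ that contains the letter $k$ exactly $c_k$ times and has no two equal adjacent letters. To obtain it, list the letters in blocks of decreasing size, and fill first the odd positions and then the even positions.

We work in the span of the first $m$ coordinate vectors $e_1,\dots,e_m$. If $c_k=0$, choose $P_k$ and $u_k$ in this space arbitrarily. If $c_k\ge1$, define $P_k$ as a block diagonal matrix as follows.

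- At the first position $j$ with $w_j=k$, put $u_k=e_j$ and $P_ke_j=e_j$.
- At each later position $j$ with $w_j=k$, let $P_k$ act on $\operatorname{span}\{e_{j-1},e_j\}$ as $\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}$.
- On the remaining $m-2c_k+1$ coordinates, let $P_k$ be diagonal with $r_k-c_k$ ones and the other entries zero.

The blocks are disjoint because equal letters are not adjacent. The last step is possible because $0\le r_k-c_k\le m-2c_k+1$. Thus $P_k$ is a projection of rank $r_k$.

For each $j$, either $e_j=u_{w_j}$ or $e_j=2P_{w_j}e_{j-1}-e_{j-1}$. By induction, $e_1,\dots,e_m\in\mathcal K$.

Third, we restore (A). Parametrize all configurations by unitary matrices $Q_k$, where $u_k$ is the first column of $Q_k$ and $P_k$ projects onto the span of its first $r_k$ columns. In the configuration just built, some $m$ of the vectors $P_{i_1}\cdots P_{i_j}u_k$ are linearly independent. Their Gram determinant is a real analytic function on the connected manifold $\mathrm U(M)^K$, and it is not identically zero. It is therefore nonzero on a dense set. This set meets the nonempty open set on which $\sum_k\beta_kP_k\prec I$. $\square$

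### Appendix 2: proof of Lemma 2

Assume (A), and let $V_k=\operatorname{range}(P_k)$. If $P_F$ projects onto $F\ne\{0\}$, then
$$\sum_k\beta_k\dim(F\cap V_k)\le\sum_k\beta_k\operatorname{Tr}(P_FP_k)<\dim F .$$
So (A) implies (A1), and (A1) clearly implies (A2).

Assume (A2). Fix $(d;s_1,\dots,s_K)$ with $s_k\le r_k$. The tuples $(V_k)$ that admit a corresponding $F$ form a Zariski closed subset of a product of Grassmannians, since this set is the projection of a closed incidence variety. The subset is proper unless $(d;s_1,\dots,s_K)$ is unavoidable. Finitely many proper closed subsets cannot cover an irreducible variety. Any tuple outside all of the proper ones satisfies (A1).

Finally, assume (A1). We use the variational argument familiar from the regularized Tyler estimator [14]. Let the columns of $E_k$ be a basis of $V_k$. For $A\succ0$ put
$$f(A)=\operatorname{Tr}A-\log\det A+\sum_k\beta_k\log\det(E_k^HAE_k).$$
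We show that $f$ attains its infimum.

Take a minimizing sequence $A_n$, with eigenvalues $a_{n,1}\le\dots\le a_{n,M}$. After passing to a subsequence, the corresponding unitary eigenvector matrices converge to a unitary matrix $Q$. Let $F_j$ be the span of the first $j$ columns of $Q$, and let $T_k$ be the set of the $r_k$ indices $j$ at which $\dim(F_j\cap V_k)$ increases.

An echelon basis of $V_k$ shows that the minor of $Q^HE_k$ on the rows $T_k$ is nonzero. By the Cauchy–Binet formula, there is $c>0$ such that, for all large $n$,
$$\det(E_k^HA_nE_k)\ge c\prod_{j\in T_k}a_{n,j}.$$
Put $\omega_j=j-\sum_k\beta_k\dim(F_j\cap V_k)$, which is positive by (A1). Summation by parts gives
$$f(A_n)\ge a_{n,M}-\omega_M\log a_{n,M}+\sum_{j<M}\omega_j\log\frac{a_{n,j+1}}{a_{n,j}}+\sum_k\beta_k\log c .$$
Since $f(A_n)$ is bounded above, $a_{n,M}$ stays in a compact subset of $(0,\infty)$, and the ratios of consecutive eigenvalues are bounded. A subsequence of $A_n$ therefore converges to a minimizer $A\succ0$.

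The gradient of $f$ vanishes at $A$. Multiplying this equation by $A^{1/2}$ on both sides gives
$$\sum_k\beta_kA^{1/2}E_k(E_k^HAE_k)^{-1}E_k^HA^{1/2}=I-A\prec I .$$
The $k$th summand is $\beta_k$ times the projection onto $A^{1/2}V_k$. This proves (A). $\square$
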